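\documentclass[draftclsnofoot,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\xs}{x^{\sharp}}
\newcommand{\te}{\tilde\epsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Coherence-Based Error Bounds for Regularized $\ell_1$-Norm Minimization That Are Sharp for Each Individual Signal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of a signal $x$ from $b=Ax+z$, $\|z\|_2\le\epsilon$, by regularized $\ell_1$-norm minimization (the Lasso) when $A$ has coherence at most $\mu$. Wang, Zhang, Wang and Wang bounded the prediction and estimation errors under the condition $\mu<1/(2k-1)$ in terms of the $\ell_1$ tail of $x$. We replace their estimates by two explicit bounds that hold for every signal, coherence, noise level and regularization parameter. Up to absolute constants, neither bound can be improved for even one signal having at least $\lceil1+1/\mu\rceil$ zero entries. The bounds show that a small tail acts quadratically rather than linearly, that the regularization bias is not amplified as $\mu$ approaches $1/(2k-1)$, and that the prediction error changes from the fast rate to the slow rate exactly when $\mu$ exceeds this value. We also give a version with small constants that is strictly better than the earlier theorem throughout its range, and we extend the two-sided bounds to the group Lasso.
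\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{ompressed} sensing asks how well a signal $x\in\R^n$ can be reconstructed from the measurements
\begin{equation}\label{model}
b=Ax+z,\qquad\|z\|_2\le\epsilon,
\end{equation}
where $A\in\R^{m\times n}$ may have far fewer rows than columns. A standard decoder is the Lasso, or basis pursuit denoising \cite{Tib,CDS}, which for a parameter $\lambda>0$ returns a solution $\xs$ of
\begin{equation}\label{lasso}
\min_{u\in\R^n}\ \|u\|_1+\frac1{2\lambda}\|b-Au\|_2^2 .
\end{equation}
Its quality is measured by the prediction error $\|A(\xs-x)\|_2$ and the estimation error $\|\xs-x\|_2$. Sharp restricted isometry thresholds for \eqref{lasso} are now known \cite{WZW,RZ}, but restricted isometry constants are hard to compute. The mutual coherence is easy to compute. We say that $A$ is \emph{$\mu$-coherent} if its columns $a_i$ are unit vectors and $|\ip{a_i}{a_j}|\le\mu$ for $i\ne j$.

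The coherence-based analysis of noisy $\ell_1$ recovery goes back to Fuchs \cite{Fuchs}, Tropp \cite{Tropp}, and Donoho, Elad and Temlyakov \cite{DET}. For the constrained decoder, Cai, Wang and Xu \cite{CWX} proved that $\mu<1/(2k-1)$ suffices for the stable recovery of $k$-sparse signals and cannot be relaxed. Guarantees for penalized decoders under random or Dantzig-type noise appear in \cite{TZ,BEE,JN,LC}. The work closest to ours is that of Wang, Zhang, Wang and Wang \cite[Theorem~1]{WZWW}. For $k\ge2$ and $\mu<1/(2k-1)$, they bound both errors of \eqref{lasso} in the model \eqref{model}. Up to absolute constants, their estimation bound is
\begin{equation}\label{old}
\frac1{1-(2k-1)\mu}\left(\frac{\sigma_k}{\sqrt k}+\sqrt k\lambda+\epsilon+\frac{\epsilon^2}{\sqrt k\lambda}\right),
\end{equation}
where $\sigma_k$ is the $\ell_1$ distance from $x$ to the $k$-sparse vectors.

The condition behind \eqref{old} is sharp, but this does not tell us which terms of \eqref{old} are real, or what happens for a given signal. Similar questions have been raised in statistics. T.~Zhang \cite{TZ} remarked that it was unclear whether the $\ell_1$ tail term in his coherence bound could be improved. The lower bounds of van de Geer \cite{vdG} and Bellec \cite{Bel} show that compatibility constants are needed for signals with large nonzero entries, and \cite{vdG} leaves non-sparse signals open. Lecu\'e and Shang \cite{LS} recently obtained matching bounds for individual signals, for random Gaussian designs with diagonal covariance and Gaussian noise. We know of no such result for coherence classes.

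This paper determines, up to absolute constants, the best guarantee that coherence can give for a prescribed signal. The contributions are the following.
\begin{itemize}
\item We bound both errors of \eqref{lasso} for all $x,\mu,\lambda,\epsilon$, with no condition linking $\mu$ to a sparsity level. For each signal with at least $\lceil1+1/\mu\rceil$ zeros, we construct matrices and noise vectors that attain the bounds up to absolute constants (Theorem~\ref{main}).
\item We give bounds with small constants that strictly improve both conclusions of \cite[Theorem~1]{WZWW} (Theorem~\ref{explicit}). For suitably tuned $\lambda$, the noise amplification falls from order $(1-(2k-1)\mu)^{-1}$ to order $(1-(2k-1)\mu)^{-1/2}$.
\item We show that for sparse signals the lower bounds persist when $m\ll n$, and that the two-sided bounds also hold for the group Lasso.
\end{itemize}

Section~\ref{prelim} contains the notation and the lemmas, Section~\ref{results} the main results, and Section~\ref{ext} the two extensions. Section~\ref{concl} concludes.

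\section{Notations and Preliminaries}\label{prelim}

\subsection{Notations}
Fix $0<\mu<1$, $\lambda>0$ and $\epsilon\ge0$. We write $t_+=\max(t,0)$, and $\asymp$ denotes equality up to absolute constant factors. The vector $u_E$ agrees with $u$ on $E$ and vanishes elsewhere. Put
\[
N=1+\frac1\mu,\qquad K=\lceil N/2\rceil,\qquad\theta=\frac\lambda{\sqrt\mu},\qquad\phi(t)=\min(\mu t^2,\lambda t)\quad(t\ge0).
\]
Thus $1/(2\mu)\le N/2\le1/\mu$, and for $k\ge1$ the condition $\mu<1/(2k-1)$ reads $k<N/2$. For integers $0\le k\le N/2$ let
\[
\tau_k=1-(k-1)\mu,\qquad\rho_k=\frac{k\mu}{\tau_k}=\frac k{N-k},\qquad\gamma_k=1-\frac{2k}N=\frac{1-(2k-1)\mu}{1+\mu}.
\]
Then $\tau_k>1/2$, $\rho_k\le1$ and $\gamma_k\le1-\rho_k\le2\gamma_k$.

Let $x_1^*\ge x_2^*\ge\cdots$ be the sorted moduli of the entries of $x$, continued by zeros, so that $\sigma_k=\sum_{i>k}x_i^*$. Our bounds are built from
\begin{gather*}
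B=\Big(\sum_i\min(|x_i|,\lambda)^2\Big)^{1/2},\qquad S=\Big(K-\frac N2\Big)x_K^*+\sigma_K,\qquad R_k=\sum_{i>k}\min\big((x_i^*)^2,\lambda x_i^*\big),\\
M=\min_{0\le k<N/2}\frac{\epsilon^2+R_k+\phi(S)}{\lambda\gamma_k},\qquad\te=\big(\epsilon-(\lambda-\mu S)_+\big)_+ .
\end{gather*}
Here $B$ is the error of soft thresholding, familiar from the ideal risk of \cite{DJ}, and $S$ is the $\ell_1$ tail at the possibly fractional index $N/2$. Finally, let
\[
\cP(x)=\sup\|A(\xs-x)\|_2,\qquad\cE(x)=\sup\|\xs-x\|_2 .
\]
The suprema are over all $m$, all $\mu$-coherent $A\in\R^{m\times n}$, all $\|z\|_2\le\epsilon$ and all solutions $\xs$ of \eqref{lasso}. The signal $x$ stays fixed.

We record some elementary facts. Clearly $S\le\sigma_k$ for $k\le N/2$. Also $S=\sum_i(1-\omega_i)x_i^*$, where the weights $\omega_i=\min(1,(N/2-i+1)_+)$ have sum $N/2$. Hence, for all $t\ge0$ and all index sets $T$,
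\begin{equation}\label{Sfacts}
\sum_i\min(|x_i|,t)\le S+\frac{Nt}2,\qquad\|x_T\|_1\le S+\frac{\|x_T\|_2}{\sqrt\mu},
\end{equation}
where the second inequality uses $(x_T)_i^*\le x_i^*$ and Cauchy--Schwarz. The function $\sqrt\phi$ is increasing, concave and zero at the origin, hence subadditive. From this and the definition of $\phi$,
\begin{equation}\label{phifacts}
\phi(t+t')\le2\phi(t)+2\phi(t'),\qquad t\le\frac\lambda\mu+\frac{\phi(t)}\lambda .
\end{equation}
In the proofs we also use
\[
\delta=(\sqrt\mu S-\theta)_+,\qquad\Delta=\te+B+\delta .
\]
Since $\epsilon\le\te+(\lambda-\mu S)_+\le\te+(\theta-\sqrt\mu S)_+$, we have
\begin{equation}\label{Dfact}
\epsilon+B+\sqrt\mu S\le\theta+\Delta .
\end{equation}

\subsection{Four key lemmas for the upper bounds}
In this subsection $A$ is $\mu$-coherent. Inequalities \eqref{coh1}--\eqref{coh2} and Lemma~\ref{kkt} are standard; see, e.g., \cite{Fuchs,Tropp,DET}.

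\begin{lemma}\label{coh}
For all $u,v\in\R^n$ and all $i$,
\begin{gather}
|\ip{Au}{Av}|\le\|u\|_2\|v\|_2+\mu\|u\|_1\|v\|_1,\label{coh1}\\
(1+\mu)\|u\|_2^2\le\|Au\|_2^2+\mu\|u\|_1^2,\qquad(1+\mu)|u_i|\le|\ip{a_i}{Au}|+\mu\|u\|_1.\label{coh2}
\end{gather}
If $|E|=k\le N/2$, then
\begin{equation}\label{coh3}
\|u\|_2\le\frac{\|Au\|_2}{\sqrt{\tau_k}}+\frac{\|u_{E^c}\|_1}{\sqrt N-\sqrt k}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
For \eqref{coh1} and \eqref{coh2}, bound each off-diagonal entry of $A^TA$ by $\mu$ in modulus. Put $H=\|u\|_2$, $D=\|Au\|_2$ and $L=\|u_{E^c}\|_1$. Inserting $\|u\|_1\le\sqrt kH+L$ into \eqref{coh2} gives $\tau_kH^2-2\mu\sqrt kLH\le D^2+\mu L^2$. Since $\tau_k=\mu(N-k)$, it follows that $\tau_kH\le\mu\sqrt kL+(\mu^2NL^2+\tau_kD^2)^{1/2}$, which implies \eqref{coh3}.
\end{IEEEproof}

\begin{lemma}\label{kkt}
A vector $\xs$ solves \eqref{lasso} if and only if its residual $r=b-A\xs$ satisfies $A^Tr=\lambda s$, where $|s_i|\le1$ and $s_i\xs_i=|\xs_i|$ for all $i$. If $\xs$ and $x'$ are solutions for the data $b$ and $b'$, then $\|A\xs-Ax'\|_2\le\|b-b'\|_2$.
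\end{lemma}
\begin{IEEEproof}
The first claim is the subgradient condition. It gives $\ip{r-r'}{A(\xs-x')}=\lambda\ip{s-s'}{\xs-x'}\ge0$, that is, $\|A(\xs-x')\|_2^2\le\ip{b-b'}{A(\xs-x')}$.
\end{IEEEproof}

\begin{lemma}\label{key}
Let $b=Ax+z$ be any decomposition of the data, and let $|E|=k\le N/2$. For each solution $\xs$, with residual $r$, there is a number $p\ge0$ such that $\|r\|_2^2\le k\lambda^2/\tau_k+p^2$ and
\begin{equation}\label{key1}
p^2+\lambda(1-\rho_k)\|\xs_{E^c}\|_1\le p\|z\|_2+\lambda(1+\rho_k)\|x_{E^c}\|_1.
\end{equation}
In particular,
\begin{equation}\label{key2}
\lambda(1-\rho_k)\|\xs_{E^c}\|_1\le\tfrac14\|z\|_2^2+\lambda(1+\rho_k)\|x_{E^c}\|_1.
\end{equation}
\end{lemma}
\begin{remark}
Projecting away the columns in $E$ is an idea used in \cite{Tropp,DHL}, and $\rho_k$ is the usual coherence bound in the exact recovery condition \cite{Fuchs,Tropp}. What matters here is that \eqref{key2} has no term of order $k\lambda^2$.
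\end{remark}
\begin{IEEEproof}[Proof of Lemma~\ref{key}]
Write $r=Ac+w$, where $c$ is supported on $E$ and $w\perp a_i$ for $i\in E$, and put $p=\|w\|_2$. For $i\in E$ we have $|\ip{a_i}{Ac}|\le\lambda$. Summing the second inequality of \eqref{coh2} over $E$ gives $\|c\|_1\le k\lambda/\tau_k$. Hence $\|Ac\|_2^2=\ip c{A^Tr}\le k\lambda^2/\tau_k$, and
\[
|\ip{a_j}w-\lambda s_j|=|\ip{a_j}{Ac}|\le\rho_k\lambda\qquad(j\notin E).
\]
Inserting this into $p^2=\ip wr=\ip wz+\sum_{j\notin E}(x_j-\xs_j)\ip{a_j}w$ proves \eqref{key1}. Then \eqref{key2} follows from $p\|z\|_2-p^2\le\|z\|_2^2/4$.
\end{IEEEproof}

\begin{lemma}\label{small}
In the model \eqref{model}, if $\Delta\le\theta/8$, then $\|\xs-x\|_2\le22\Delta$.
\end{lemma}
\begin{IEEEproof}
Let $E=\{i:|x_i|>\lambda\}$, $u=x_{E^c}$ and $v=\xs-x_E$. Then $\lambda\sqrt{|E|}\le B$ and $\|u\|_2\le B$, and \eqref{Sfacts} gives $\sqrt\mu\|u\|_1\le\sqrt\mu S+B$. Put $D=\|Av\|_2$, $H=\|v\|_2$ and $L=\sqrt\mu\|v\|_1$, so that $H^2\le D^2+L^2$ by \eqref{coh2}. We have $r=z+Au-Av$ and
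\[
\ip r{Av}=\lambda\ip sv\ge\lambda\|v\|_1-2\lambda\|v_E\|_1\ge\theta L-2BH.
\]
Therefore
\begin{equation}\label{star}
D^2+\theta L\le\ip{z+Au}{Av}+2BH.
\end{equation}

We use \eqref{star} twice. First, \eqref{coh1} and \eqref{Dfact} give $\|z+Au\|_2\le\epsilon+2B+\sqrt\mu S\le\theta+2\Delta\le5\theta/4$. Thus $L\le\frac54D+\frac14(D+L)$, so $L\le2D$ and $H\le\sqrt5D$.

Second, $D\le\|v\|_1$ and \eqref{coh1} give
\[
\ip z{Av}\le\te D+(\lambda-\mu S)_+\|v\|_1,\qquad\ip{Au}{Av}\le BH+\mu S\|v\|_1+BL.
\]
Since $\big((\lambda-\mu S)_++\mu S\big)\|v\|_1=(\theta+\delta)L$, inequality \eqref{star} yields
\[
D^2\le\te D+3BH+(B+\delta)L\le9\Delta D.
\]
Hence $\|\xs-x\|_2\le H+B\le(9\sqrt5+1)\Delta\le22\Delta$.
\end{IEEEproof}

\subsection{Two key lemmas for the lower bounds}
Throughout this subsection $x$ has nonnegative entries. We build a bad matrix from orthogonal pieces, each of which pushes the solution toward a common set of false columns.

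Regular simplices underlie the sharpness example of \cite{CWX}. We use them to \emph{split} a vector $g$ into $q$ columns, which is possible whenever
\begin{equation}\label{split}
\big|q\|g\|_2^2-1\big|\le(q-1)\mu.
\end{equation}
For $q=1$, take $g$ itself. For $q\ge2$, let $w_1,\dots,w_q$ be the vertices of a centered regular simplex of radius $(1-\|g\|_2^2)^{1/2}$ in new orthogonal dimensions. The unit vectors $g+w_j$ have mean $g$ and pairwise inner products $(q\|g\|_2^2-1)/(q-1)\in[-\mu,\mu]$. Their inner products with vectors of the original space equal those of $g$.

Fix a level $t\ge\lambda$. A \emph{module} on an index set $I$, possibly empty, consists of $\mu$-coherent unit vectors $(a_i)_{i\in I}$, numbers $0\le y_i\le x_i$, and vectors $z,r,f$ in a Euclidean space such that
\begin{enumerate}
\item[(M1)] $z+\sum_{i\in I}y_ia_i=r+f$;
\item[(M2)] $|\ip{a_i}r|\le\lambda$ for all $i\in I$, and $\ip{a_i}r=\lambda$ whenever $y_i<x_i$;
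\item[(M3)] $|\ip{a_i}f|\le t$ for all $i\in I$, and $\|f\|_2^2\le tV$, where $V=\ip fr/\lambda$.
\end{enumerate}
We call $V\ge0$ the \emph{yield}. The orthogonal direct sum of modules of the same level on disjoint index sets is again a module, and the yields add.

\begin{lemma}\label{close}
Let $J$ index $\lceil N\rceil$ zero entries of $x$. If there is a module on $J^c$ with $\|z\|_2\le\epsilon$ and $V\ge t/\mu$, then
\[
\cE(x)\ge\frac t{\sqrt{3\mu}},\qquad\cP(x)^2\ge\frac\lambda3\Big(V-\frac t\mu\Big).
\]
\end{lemma}
\begin{IEEEproof}
Put $X=(V-t/\mu)/3$ and $V'=V-X=t/\mu+2X$. With a unit vector $e$ in a new dimension, let $r'=r+\sqrt{\lambda X}\,e$ and $f'=f-\sqrt{\lambda X}\,e$. Then $\ip{f'}{r'}=\lambda V'$ and
\[
\|f'\|_2^2\le tV+tX=tV'+2tX\le tV'+2\mu V'X=\mu V'^2.
\]
So $g=f'/V'$ satisfies $\|g\|_2^2\le\mu$, $|\ip{a_i}g|\le\mu$ and $\ip g{r'}=\lambda$. For $q=\lceil N\rceil$ we have $(q-1)\mu\ge1$, and \eqref{split} holds. Split $g$ into the columns indexed by $J$. This completes a $\mu$-coherent matrix $A$.

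Let $\xs_i=x_i-y_i$ on $J^c$ and $\xs_j=V'/q$ on $J$. By (M1) the residual is $r'$, so $\xs$ is a solution by (M2) and Lemma~\ref{kkt}. Since $q\le3/\mu$, we get $\|\xs-x\|_2\ge V'/\sqrt q\ge t/\sqrt{3\mu}$. Finally, $A(\xs-x)=z-r'$ has component $-\sqrt{\lambda X}$ along $e$.
\end{IEEEproof}

\begin{lemma}\label{modules}
At each level $t\ge\lambda$ the following modules exist.
\begin{enumerate}
\item[(a)] \emph{Noise.} On $I=\emptyset$, one with $\|z\|_2=\epsilon$ and yield $\epsilon^2/(4\lambda)$.
\item[(b)] \emph{Head.} If $|I|=k$ and $x_i\ge4t$ on $I$, one with $z=0$ whose yield is $\rho_kt/\mu$ if $k<N/2$, and $(2k/N)t/\mu$ if $k\ge N/2$.
\item[(c)] \emph{Tail.} If $x_i\le4t$ on $I$, one with $z=0$ and yield at least $\big(R_I+\phi(\|x_I\|_1)\big)/(28\lambda)$, where $R_I=\sum_{i\in I}\min(x_i^2,\lambda x_i)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Take $r=f=z/2$.

(b) The case $k=0$ is trivial. Otherwise let $\tau=\max\{1-(k-1)\mu,(1+\mu)/2\}\in[1/2,1]$. A vector $g$ with $\|g\|_2^2=\tau/k$ satisfies \eqref{split} with $q=k$; split it into the $a_i$. Take
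\[
y_i=\frac{t+\lambda}\tau\le4t,\qquad r=\frac{\lambda k}\tau g,\qquad f=\frac{tk}\tau g.
\]
Then (M1) holds, $\ip{a_i}r=\lambda$, $\ip{a_i}f=t$ and $\|f\|_2^2=tV$ with $V=tk/\tau$. This is the stated yield.

(c) For a single index $i$, work in $\R$ with $a_i=1$, $r=\min(x_i/2,\lambda)$, $f=\min(x_i-r,t)$ and $y_i=r+f$. If $x_i\le2\lambda$, then $y_i=x_i$ and $V=x_i^2/(4\lambda)$. Otherwise $r=\lambda$ and $V=f\ge x_i/4$. Conditions (M1)--(M3) hold in both cases. The sum of these one-index modules has yield at least $R_I/(4\lambda)$.

There is a second option. Let $I_0=\{i\in I:x_i\le\lambda/2\}$ and $Y=\|x_{I_0}\|_1$. If $Y>0$, put $c=\min(\mu,\lambda/Y)^{1/2}$. With orthonormal vectors $e$ and $e_i$, $i\in I_0$, take
\[
a_i=ce+\sqrt{1-c^2}\,e_i,\quad y_i=x_i,\quad f=\frac{cY}2e,\quad r=f+\sqrt{1-c^2}\sum_{i\in I_0}x_ie_i.
\]
Then $\ip{a_i}f=c^2Y/2\le\lambda/2$, $0\le\ip{a_i}r\le\lambda$ and $\|f\|_2^2=\ip fr=\phi(Y)/4$. Adding one-index modules on $I\setminus I_0$ gives a module on $I$ with yield at least $\phi(Y)/(4\lambda)$.

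Since $\lambda\|x_{I\setminus I_0}\|_1\le2R_I$, inequality \eqref{phifacts} gives $R_I+\phi(\|x_I\|_1)\le5R_I+2\phi(Y)\le7\max\{R_I,\phi(Y)\}$. So the better of the two options suffices.
\end{IEEEproof}

\section{Main Results}\label{results}

\begin{theorem}\label{main}
Let $0<\mu<1$, $\lambda>0$, $\epsilon\ge0$ and $x\in\R^n$, and define
\[
\Psi=(\epsilon-\lambda)_++B+\min\big(\sqrt\mu\,S,\sqrt{\lambda S}\big),\qquad
\Phi=\te+B+\sqrt\mu\Big(M-\frac\lambda\mu\Big)_+ .
\]
For every $\mu$-coherent $A$ and every $\|z\|_2\le\epsilon$, each solution of \eqref{lasso} satisfies
\begin{equation}\label{upper}
\|A(\xs-x)\|_2\le4\Psi,\qquad\|\xs-x\|_2\le240\,\Phi.
\end{equation}
Conversely, if $x$ has at least $\lceil1+1/\mu\rceil$ zero entries, then
\begin{equation}\label{lower}
\cP(x)\ge\frac\Psi{24},\qquad\cE(x)\ge\frac\Phi{450}.
\end{equation}
\end{theorem}

\begin{remark}
For such signals, every valid error bound that depends only on $(x,\mu,\lambda,\epsilon)$ is at least a fixed multiple of ours. The zero entries make room for false columns, and any signal has them after padding, which changes neither $\Psi$ nor $\Phi$. If $\|x\|_\infty\ge\lambda$, then $B\ge\lambda$, and both $(\epsilon-\lambda)_+$ and $\te$ may be replaced by $\epsilon$ at the cost of a factor $2$. We have not optimized the constants. The next theorem is less adapted to the signal but has small constants.
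\end{remark}

\begin{theorem}\label{explicit}
Let $A$ be $\mu$-coherent, $\|z\|_2\le\epsilon$ and $1\le k\le n$. If $\mu\le1/(2k-1)$, then each solution of \eqref{lasso} satisfies
\begin{equation}\label{ex1}
\|A(\xs-x)\|_2\le\epsilon+\sqrt{k\lambda^2/\tau_k+(1+\rho_k)\lambda\sigma_k}.
\end{equation}
If $\mu<1/(2k-1)$, then also
\begin{equation}\label{ex2}
\|\xs-x\|_2\le\frac{\sqrt k\lambda}{\tau_k}+\frac\epsilon{\sqrt{\tau_k}}+\frac{(1+\rho_k)\sigma_k}{2\sqrt k}+\frac{\sqrt N+\sqrt k}{N-2k}\Big(2\sigma_k+\frac{\epsilon^2}{4\lambda}\Big).
\end{equation}
\end{theorem}

\begin{remark}\label{compare}
Both bounds are strictly smaller than those of \cite[Theorem~1]{WZWW}. Write $\rho=\rho_k$, $\alpha=\sqrt{1+(k-1)\mu}/\tau_k$ and $w=\sqrt k\alpha\lambda+\epsilon$. The prediction bound there is $2w+2\lambda\sigma_k/w$, whereas \eqref{ex1} is at most $\epsilon+w+\lambda\sigma_k/w$. With $g=2\rho^2+4\rho+1$, the estimation bound there is at least
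\[
\frac1{1-\rho}\Big(5\alpha^2\sqrt k\lambda+6\alpha\epsilon+\frac{2g\sigma_k}{\sqrt k}+\frac{g\epsilon^2}{\sqrt k\lambda}\Big).
\]
Each of the four coefficients in \eqref{ex2} is smaller, because
\[
\frac{\sqrt N+\sqrt k}{N-2k}=\frac{\rho+\sqrt{\rho(1+\rho)}}{(1-\rho)\sqrt k}\le\frac{4\rho+1}{2(1-\rho)\sqrt k}.
\]
Moreover, the first two terms of \eqref{ex2} sum to at most $2\sqrt k\lambda+\sqrt2\epsilon$, however close $\mu$ is to $1/(2k-1)$.
\end{remark}

\begin{corollary}\label{cor}
In (a) and (b), let $k\ge1$ and $n\ge k+\lceil N\rceil$.
\begin{enumerate}
\item[(a)] If $\mu<1/(2k-1)$, then
\[
\sup_{\|x\|_0\le k}\cE(x)\asymp\epsilon+\sqrt k\lambda+\frac{\sqrt\mu\,\epsilon^2}{\gamma_k\lambda},\qquad\inf_{\lambda>0}\ \sup_{\|x\|_0\le k}\cE(x)\asymp\frac\epsilon{\sqrt{\gamma_k}}.
\]
\item[(b)] If $x$ has exactly $k$ nonzero entries, all of modulus $a\ge\lambda$, then for every $\mu$,
\[
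\cP(x)^2\asymp\epsilon^2+k\lambda^2+\lambda a\,(k-N/2)_+ .
\]
\item[(c)] If $\epsilon=0$, $B\le\lambda/(2\sqrt\mu)$ and $x$ has at least $\lceil N\rceil$ zero entries, then
\[
\cE(x)\asymp B+\sqrt\mu\,(S-\lambda/\mu)_+ .
\]
\end{enumerate}
\end{corollary}

\begin{remark}
In (a), the bound of \cite{WZWW} is at least $3\epsilon/\gamma_k$ for every $\lambda$, so the gain is unbounded as $\gamma_k\to0$.

Part (b) shows that the fast rate $k\lambda^2$ holds up to and including $\mu=1/(2k-1)$, and that a slow term, linear in $\lambda$, appears immediately afterwards. Slow rates for specially constructed designs were known \cite{DHL}; part (b) locates the transition in terms of coherence.

Part (c) answers the noiseless version of the question in \cite{TZ}. Beyond its contribution to $B$, the tail costs nothing until $S$ reaches $\lambda/\mu$, and the excess is then unavoidable. When $\lambda$ is a large multiple of $\mu S$, an upper bound of this kind can also be obtained by treating the tail as noise, as in \cite{TZ}. The threshold and the matching lower bound are the new parts.
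\end{remark}

\begin{IEEEproof}[Proof of Theorem~\ref{main}]
Write $h=\xs-x$, and note that the last term of $\Psi$ is $\sqrt{\phi(S)}$.

\emph{Step 1: upper bound for prediction.} We first prove
\begin{equation}\label{pred}
\|Ah\|_2\le\epsilon+\sqrt{3B^2+3\phi(S)}.
\end{equation}
By Lemma~\ref{kkt} it suffices to treat $z=0$, $\epsilon=0$, in which case $r=-Ah$. Let $t=\|h\|_\infty$. By \eqref{coh2}, $Nt\le\lambda/\mu+\|h\|_1$. We have both $-s_ih_i\le|h_i|$ and $-s_ih_i\le|x_i|-|\xs_i|\le2|x_i|-|h_i|$. Hence $-s_ih_i\le2\min(|x_i|,t)-|h_i|$, and \eqref{Sfacts} gives
\[
\|r\|_2^2=-\lambda\ip sh\le\lambda(2S+Nt-\|h\|_1)\le2\lambda S+\theta^2 .
\]
If $\mu S\ge\lambda$, this is at most $3\lambda S=3\phi(S)$. Otherwise $\phi(S)=\mu S^2$. Let $E=\{i:|x_i|>\lambda\}$, $k=|E|$ and $u=x_{E^c}$. If $k\ge N/2$, then $\theta^2\le2B^2$, and $2\lambda S\le\theta^2/2+2\mu S^2$ gives $\|r\|_2^2\le3B^2+2\phi(S)$. If $k<N/2$, apply Lemma~\ref{key} with signal $x_E$ and noise $Au$. Then $p\le\|Au\|_2$, so by \eqref{coh1} and \eqref{Sfacts},
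\[
\|r\|_2^2\le2k\lambda^2+\|u\|_2^2+\mu\|u\|_1^2\le2k\lambda^2+3\|u\|_2^2+2\mu S^2\le3B^2+2\phi(S).
\]
This proves \eqref{pred}.

Now let $z$ be general. If $B+\sqrt{\phi(S)}\ge\lambda$, then $\epsilon\le\Psi$, and \eqref{pred} gives $\|Ah\|_2\le3\Psi$. Otherwise $B=\|x\|_2$ and $\phi(S)=\mu S^2$, so $\|Ax\|_2\le2B+\sqrt{\phi(S)}$ by \eqref{coh1} and \eqref{Sfacts}. Let $b'$ be the projection of $z$ onto the centered Euclidean ball of radius $\lambda$. The zero vector solves \eqref{lasso} for the data $b'$. Hence Lemma~\ref{kkt} gives $\|A\xs\|_2\le\|Ax\|_2+(\epsilon-\lambda)_+$, and $\|Ah\|_2\le4\Psi$.

\emph{Step 2: upper bound for estimation.} If $\mu S>\lambda$, then $M\ge\phi(S)/\lambda=S$. Thus $\Delta\le\Phi$ in all cases. By Lemma~\ref{small} we may assume $\Delta>\theta/8$. Then
\[
\theta\le8\Phi,\qquad\sqrt\mu M\le9\Phi,\qquad\epsilon^2+\phi(S)\le\lambda M=\theta\sqrt\mu M\le72\Phi^2,
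\]
and \eqref{pred} gives $\|Ah\|_2\le2(\epsilon^2+B^2+\phi(S))^{1/2}\le18\Phi$.

Let $k$ attain the minimum defining $M$; we may take $k\le n$. Let $E$ index $k$ entries of $x$ of largest modulus. Write $x_{E^c}=u+w$, where $u$ holds the entries of modulus at most $\lambda$ and $w$ the others. Then $R_k=\|u\|_2^2+\lambda\|w\|_1$, and by \eqref{Sfacts} and \eqref{phifacts},
\begin{equation}\label{phiu}
\phi(\|u\|_1)\le2\phi(S)+2\|u\|_2^2 .
\end{equation}
If $\mu\|u\|_1\le\lambda$, use \eqref{key2} with signal $x-u$ and noise $z+Au$. By \eqref{coh1}, its right side is at most
\[
\tfrac12\big(\epsilon^2+\|u\|_2^2+\phi(\|u\|_1)\big)+2\lambda\|w\|_1.
\]
If $\mu\|u\|_1>\lambda$, use \eqref{key2} with $x$ and $z$. Its right side is then at most $\epsilon^2/4+2\phi(\|u\|_1)+2\lambda\|w\|_1$. By \eqref{phiu}, both expressions are at most $4(\epsilon^2+R_k+\phi(S))=4\lambda\gamma_kM$. Since $\gamma_k\le1-\rho_k$, we obtain $\|\xs_{E^c}\|_1\le4M$. Also $\sigma_k\le\lambda/\mu+2M$, by \eqref{phifacts} and \eqref{phiu}. Now \eqref{coh3} gives
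\[
\|h\|_2\le\sqrt2\|Ah\|_2+(2+\sqrt2)(6\sqrt\mu M+\theta)\le\big(18\sqrt2+62(2+\sqrt2)\big)\Phi\le240\,\Phi.
\]

\emph{Step 3: three direct constructions.} We turn to \eqref{lower} and abbreviate $\cE=\cE(x)$, $\cP=\cP(x)$. By changing the signs of columns, we may assume $x\ge0$. Let $J$ index $\lceil N\rceil$ zero entries, and let $e_i$ denote the standard basis vectors. The identity matrix with $z=\epsilon e_j$, $j\in J$, gives
\begin{equation}\label{l0}
\min(\cE,\cP)\ge\max\{B,(\epsilon-\lambda)_+\}.
\end{equation}
Call $x$ \emph{crowded} if more than $N/2$ of its entries exceed $\lambda/2$. In that case $\theta^2\le8B^2$. We claim that
\begin{equation}\label{l1}
\text{if $x$ is not crowded, then}\quad\phi(S)\le2\cP^2\quad\text{and}\quad\Delta\le4\cE.
\end{equation}
Let $I_0=\{i:0<x_i\le\lambda/2\}$ and $Y=\|x_{I_0}\|_1$. Since $x$ is not crowded, $Y\ge S$. In both constructions below, $a_i=e_i$ for $i\notin I_0$.

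For the first claim we may assume $Y>0$. Put $c=\min(\mu,\lambda/(2Y))^{1/2}$, $z=0$, and $a_i=ce_{n+1}+\sqrt{1-c^2}\,e_i$ on $I_0$. Since $c^2Y+x_i\le\lambda$ on $I_0$, Lemma~\ref{kkt} shows that $\xs_i=(x_i-\lambda)_+$ is a solution. Hence $\cP^2\ge c^2Y^2\ge\phi(S)/2$.

For the second claim, let $q=1$ or $q=q_1:=\max(1,\lfloor1/(2\mu)\rfloor)$, and choose $J'\subset J$ with $|J'|=q$. Put
\[
v=\sum_{j\in J'}e_j,\qquad z=\frac\epsilon{\sqrt q}\,v,\qquad a_i=\mu v+\sqrt{1-q\mu^2}\,e_i\quad(i\in I_0).
\]
This matrix is $\mu$-coherent because $q\mu\le1$. If $\beta=\epsilon/\sqrt q+\mu Y-\lambda$ is positive, set $\xs_j=\beta$ on $J'$ and $\xs_i=(x_i-\lambda)_+$ elsewhere. The residual equals $\lambda$ on $J'$, and for $i\in I_0$,
\[
0\le\ip{a_i}r=q\mu\lambda+(1-q\mu^2)x_i\le\lambda,
\]
because $q=1$ or $q\mu\le1/2$. So $\xs$ is a solution. Whatever the sign of $\beta$, it follows that $\cE\ge\epsilon+\sqrt q(\mu S-\lambda)$. The choice $q=1$ gives $\cE\ge\te$, and $q=q_1\ge1/(4\mu)$ gives $\cE\ge\delta/2$. With \eqref{l0}, this proves \eqref{l1}.

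\emph{Step 4: lower bound for estimation.} Suppose first that $\sqrt\mu M\ge56\theta$, so that $t=\mu M/56\ge\lambda$. Let $k$ be the number of entries exceeding $4t$. Add the noise module, the head module on these $k$ entries, and the tail module on the rest of $J^c$. If $k\ge N/2$, the head alone has yield at least $t/\mu$. If $k<N/2$, then $\sigma_k\ge S$ and
\[
V\ge\frac{\rho_kt}\mu+\frac{\epsilon^2+R_k+\phi(S)}{28\lambda}\ge\frac{\rho_kt}\mu+\frac{\gamma_kM}{28}=(\rho_k+2\gamma_k)\frac t\mu\ge\frac t\mu.
\]
In both cases Lemma~\ref{close} gives $\sqrt\mu M\le56\sqrt3\,\cE\le97\cE$. Since $\epsilon^2\le\theta\sqrt\mu M\le\mu M^2$, we get $\Phi\le B+2\sqrt\mu M\le195\cE$.

Suppose next that $\sqrt\mu M<56\theta$, which implies $\epsilon\le8\theta$. If $x$ is crowded, then $\theta\le3B$ and $\Phi\le B+63\theta\le190\cE$. If $x$ is not crowded, then by \eqref{l1} it suffices to show $\Phi\le111\Delta$. For $\Delta\ge\theta/2$ this follows from $\Phi\le\Delta+55\theta$. The remaining case follows from the implication, valid for every $x$,
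\begin{equation}\label{PhiDelta}
\Delta<\theta/2\quad\Longrightarrow\quad\Phi\le8\Delta.
\end{equation}
To prove it, put $\eta=\Delta/\theta$ and let $k$ count the entries of modulus above $\lambda$. Then $2k/N\le2B^2/\theta^2\le2\eta^2<1/2$ and $R_k\le B^2$. By \eqref{Dfact}, $\epsilon^2+R_k+\phi(S)\le(\theta+\Delta)^2$. Therefore
\[
\sqrt\mu M-\theta\le\theta\left(\frac{(1+\eta)^2}{1-2\eta^2}-1\right)=\frac{2+3\eta}{1-2\eta^2}\,\Delta\le7\Delta,
\]
which gives \eqref{PhiDelta}. So $\Phi\le444\cE$ in all cases.

\emph{Step 5: lower bound for prediction.} By \eqref{l0}, it suffices to show $\phi(S)\le464\cP^2$. By \eqref{l1} we may assume that $x$ is crowded. If $S\le58\lambda/\mu$, then $\phi(S)\le58\theta^2\le464B^2$, and we are done. So let $S>58\lambda/\mu$.

If $x_K^*\ge4\lambda$, take $t=x_K^*/4$. Use the head module on $K$ largest entries and the tail module on the rest of $J^c$. By \eqref{phifacts},
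\[
V-\frac t\mu\ge\frac{(2K-N)t}{1+\mu}+\frac{\sigma_K-\lambda/\mu}{28}\ge\frac{S-\lambda/\mu}{28}.
\]
If $x_K^*<4\lambda$, take $t=\lambda$. Use the head module on the entries that are at least $4\lambda$ and the tail module on the rest of $J^c$. The head has at most $K-1<N/2$ entries, so the tail has $\ell_1$ norm at least $S$, and $V-t/\mu\ge(S-29\lambda/\mu)/28$.

In both cases $V-t/\mu\ge S/56$. Lemma~\ref{close} gives $\phi(S)=\lambda S\le168\cP^2$, which completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{explicit}]
Let $E$ index $k$ entries of largest modulus. For the noiseless data $Ax$, Lemma~\ref{key} gives $\|r\|_2^2\le k\lambda^2/\tau_k+(1+\rho_k)\lambda\sigma_k$. Lemma~\ref{kkt} then yields \eqref{ex1}. For the actual data, if $k<N/2$, inequality \eqref{key2} gives
\[
\|(\xs-x)_{E^c}\|_1\le\frac{N-k}{N-2k}\Big(2\sigma_k+\frac{\epsilon^2}{4\lambda}\Big).
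\]
Insert this and \eqref{ex1} into \eqref{coh3}, and use $\sqrt{a^2+c}\le a+c/(2a)$ with $a=\lambda\sqrt{k/\tau_k}$. The result is \eqref{ex2}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor}]
(a) Put $Z=\epsilon^2/(\gamma_k\theta)$. For $k$-sparse $x$ we have $S=0$, $B\le\sqrt k\lambda$ and $\sqrt\mu M\le Z$, with equality when $x$ has $k$ sufficiently large entries. So the supremum is of order $\epsilon+\sqrt k\lambda+(Z-\theta)_+$. If $Z\ge2\theta$, then $(Z-\theta)_+\asymp Z$. If $Z<2\theta$, then either $\gamma_k\ge1/2$ and $Z\le\sqrt{2\theta Z}\le2\epsilon$, or $k\mu>1/4$ and $Z\le4\sqrt k\lambda$. This proves the first formula. Its infimum over $\lambda$ is of order $\epsilon\big(1+(k\mu)^{1/4}\gamma_k^{-1/2}\big)\asymp\epsilon/\sqrt{\gamma_k}$, by the same alternative and $k\mu\le1$.

(b) Here $B=\sqrt k\lambda$ and $S=a(k-N/2)_+$. If $S>0$, then $\theta^2\le2B^2$, so \eqref{phifacts} gives $\phi(S)\le\lambda S\le\phi(S)+2B^2$.

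(c) It suffices to show $\Phi\le8\Delta$, and by \eqref{PhiDelta} we may assume $\Delta\ge\theta/2$. Let $k$ count the entries of modulus above $\lambda$. Then $\gamma_k\ge1/2$ and $R_k\le B^2$, so
\[
\sqrt\mu M\le2(B^2+\lambda S)/\theta\le B+2(\theta+\delta)\le7\Delta.
\]
Hence $\Phi\le B+\sqrt\mu M\le8\Delta$.
\end{IEEEproof}

\section{Extensions}\label{ext}
We extend Theorem~\ref{main} first to matrices with few rows and then to signals with block structure.

\subsection{Lower bounds with few measurements}
The definitions of $\cP$ and $\cE$ allow any number of rows. For sparse signals, few rows suffice.

\begin{theorem}\label{few}
If $n\ge\|x\|_0+\lceil N\rceil$, then \eqref{lower} remains true when the suprema are restricted to
\[
m\le\|x\|_0+\lceil N\rceil+1+\lceil4\mu^{-2}\ln n\rceil .
\]
\end{theorem}
\begin{IEEEproof}
Apply Theorem~\ref{main} to the subvector formed by the support of $x$ and $\lceil N\rceil$ zeros. For any admissible matrix and noise, the columns and the noise span a space of dimension at most $\|x\|_0+\lceil N\rceil+1$, to which we restrict.

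Place the remaining columns in an orthogonal space of dimension $m_1=\lceil4\mu^{-2}\ln n\rceil$. If they are independent normalized random sign vectors, Hoeffding's inequality shows that their coherence exceeds $\mu$ with probability less than $n^2e^{-m_1\mu^2/2}\le1$. So a $\mu$-coherent choice exists. The new columns are orthogonal to the residual. By Lemma~\ref{kkt}, the old solution padded with zeros is a solution with the same errors.
\end{IEEEproof}

\subsection{Structured block-sparse recovery}
Partition $x$ into blocks $x[1],\dots,x[l]\in\R^d$, and $A$ into blocks $A[i]\in\R^{m\times d}$. The group Lasso \cite{YL} replaces $\|u\|_1$ in \eqref{lasso} by $\|u\|_{2,1}=\sum_i\|u[i]\|_2$. Call $A$ \emph{block $\mu$-coherent} if $A[i]^TA[i]=I_d$ and the spectral norm of $A[i]^TA[j]$ is at most $\mu$ for $i\ne j$. In the normalization of \cite{EKB}, $\mu$ corresponds to $d\mu_B$.

\begin{theorem}\label{block}
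Theorems~\ref{main} and~\ref{explicit} hold for the group Lasso and block $\mu$-coherent matrices, with the same constants. All quantities depending on the signal, including its length and its number of zeros, are computed from $\xi=(\|x[i]\|_2)_{i\le l}$.
\end{theorem}
\begin{remark}
This improves \cite[Theorem~3]{WZWW} in the way described in Remark~\ref{compare}, and it adds matching lower bounds.
\end{remark}
\begin{IEEEproof}[Proof of Theorem~\ref{block}]
Read $|u_i|$ as $\|u[i]\|_2$, $\|u\|_1$ as $\|u\|_{2,1}$, $\ip{a_i}w$ as $A[i]^Tw$, and products of coordinates as inner products of blocks. Bounding the off-diagonal blocks of $A^TA$ gives \eqref{coh1} and \eqref{coh2}. The optimality condition becomes $A[i]^Tr=\lambda s[i]$, with $\|s[i]\|_2\le1$ and $\ip{s[i]}{\xs[i]}=\|\xs[i]\|_2$. Also $\|Av\|_2\le\|v\|_{2,1}$ and $\|A[i]^Tw\|_2\le\|w\|_2$. Lemmas~\ref{coh}--\ref{small}, Steps 1 and 2, and the proof of Theorem~\ref{explicit} use no other property of the matrix or the penalty. This gives the upper bounds.

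For the lower bounds, take any scalar instance for $\xi$, with columns $a_i$, noise $z$, solution $\xi^\sharp$ and residual $r$. Choose orthogonal $d\times d$ matrices $Q_i$ with $x[i]=\xi_iQ_ie_1$. The matrix with blocks $A[i]=(a_i\otimes I_d)Q_i^T$ is block $\mu$-coherent. For the noise $z\otimes e_1$, the vector $\xs[i]=\xi_i^\sharp Q_ie_1$ has residual $r\otimes e_1$, and $A[i]^T(r\otimes e_1)=\ip{a_i}rQ_ie_1$. It is therefore a group Lasso solution, with the same two errors as the scalar instance.
\end{IEEEproof}

\section{Conclusion and Future Work}\label{concl}
For each signal with at least $\lceil1+1/\mu\rceil$ zeros, we have determined up to absolute constants the largest prediction and estimation errors of the Lasso and the group Lasso over matrices of coherence at most $\mu$ and bounded noise. The upper bounds hold for all signals. The classical condition $\mu<1/(2k-1)$ is no longer a hypothesis and enters only through the index $N/2$ in the formulas.

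The constants in Theorem~\ref{main} are far apart, and we do not know the exact values of $\cP(x)$ and $\cE(x)$ for a general signal. It also remains to find the corresponding formulas for random noise, and for dense signals when the number of rows is restricted.

\end{document}
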